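# POSITIVE CONTINUOUS DENSITIES WITH UNIQUE QUANTIZERS ON SHORT INTERVALS: A NECESSARY AND SUFFICIENT CONDITION

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantizer is called stationary when it satisfies the Lloyd–Max equations for least mean square error. Fleischer showed that a density with $(\ln p)''<0$ has just one stationary quantizer for each number of levels, and left open how far this class can be enlarged. His hypothesis passes from a density to all its truncations.

The limit on every hypothesis of that kind is found here for positive continuous densities. Let $\ln p$ be written as a function of the companded amplitude $\int p^{1/3}dx$. Each point has a neighborhood in which all truncations have unique stationary quantizers, for every number of levels, if and only if every smooth cutoff of this function has a Fourier transform that is $O(\xi^{-2})$. Uniqueness in this sense therefore forces a merely continuous density to be locally absolutely continuous and Hölder continuous of every order below one. It does not force the density to be Lipschitz on any interval.

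## 1. Introduction

A scalar quantizer is usually designed by solving the equations of Lloyd [1] and Max [2]. A solution need not have the least error, so it is useful to know which densities admit only one.

Fleischer [3] introduced a tridiagonal matrix whose definiteness tests a solution for local minimality. He showed that its row sums are positive when $(\ln p)''<0$, and deduced uniqueness. In closing he called the condition too restrictive, because a definite matrix may have negative row sums, and said that the possible extent of the class was unknown.

A pointwise condition such as his, whatever derivatives it involves, is inherited by the restriction of $p$ to any subinterval. If it guarantees uniqueness, it guarantees uniqueness for all short truncations. This paper determines exactly which positive continuous densities have the latter property. Log-concavity makes $(\ln p)''$ a negative measure. The exact requirement is that the second derivative, taken in the companded variable, locally have a bounded Fourier transform. Most of the work lies in proving necessity, where no smoothness is assumed.

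## 2. Preliminary Analysis

Let $p$ be positive and continuous on an open interval. A *cell* is a subinterval of positive length. Let $m$ be its mass, $d^-$ and $d^+$ the distances from its centroid to its left and right ends, and $H$ the integral over it of $p$ times the squared distance to the centroid.

A *chain* is a sequence of adjacent cells $I_1,\dots,I_N$ with $d_j^+=d_{j+1}^-$. Thus a chain is a stationary $N$-level quantizer for the truncation of $p$ to the union of its cells. The partition of a compact interval that minimizes $\sum H$ is always a chain.

Let $e_0<\dots<e_N$ be the endpoints of a chain, and put
$$b_j=d_j^+p(e_j),\qquad b_0=d_1^-p(e_0),\qquad \sigma_j=2(m_j-b_{j-1}-b_j).$$
Fleischer's matrix $G$ is the Hessian of the error as a function of the representative values. With $v_0=v_{N+1}=0$, it is given by
$$v^TGv=Q(v)+b_0v_1^2+b_Nv_N^2,\qquad Q(v)=\sum_{j=0}^Nb_j(v_{j+1}-v_j)^2+\sum_{j=1}^N\sigma_jv_j^2. \tag{1}$$

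Introduce the compander of Panter and Dite [4], and the logarithm of the density:
$$\theta=\int p^{1/3}dx,\qquad \eta(\theta)=\tfrac13\ln p .$$
Then $dx=e^{-\eta}d\theta$ and $p\,dx=e^{2\eta}d\theta$.

**Theorem.** *For a positive continuous density on an open interval, the following are equivalent.*

*(a) Each point has a neighborhood $J$ such that, for every compact interval in $J$ and every $N$, the truncation of $p$ to that interval has exactly one stationary $N$-level quantizer.*

*(b) Each point has a neighborhood in which every chain has $G$ positive definite.*

*(c) For every smooth $\chi$ with compact support in the range of $\theta$,*
$$\widehat{\chi\eta}(\xi)=\int\chi(\theta)\eta(\theta)e^{-i\xi\theta}d\theta=O(\xi^{-2})\qquad(|\xi|\to\infty). \tag{2}$$

Earlier work on uniqueness for all $N$ has mainly sought sufficient conditions. Trushkin [5] and Kieffer [6] treated log-concave densities with convex error criteria. Fort and Pagès [7] treated certain power laws. Mease and Nair [8] gave a counterexample to an earlier argument for a weaker condition. The extensions to dual and Bregman quantizers [9, 10] retain log-concavity. I know of no earlier necessary and sufficient condition of the present kind.

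Several tools come from the theory of twist maps. A chain is an orbit of the outer billiard about a convex graph with second derivative $p$. The ordering argument of Section 4 is that of Aubry and Le Daeron [11], and the passage from minimality to invariant curves has a global counterpart in Cheng and Sun [12]. Appendix 1 uses Hopf's device of averaging the second variation [13]. With that device Bialy [14] proved that a closed outer billiard whose orbits all minimize locally is an ellipse. Boyland [15] showed that a discontinuity of curvature excludes invariant curves near the table. The question here is different: short arcs are not rigid, and their exact regularity is sought.

From now on a cell is written $I=(\alpha,\beta)$ in the variable $\theta$, with length $\ell=\beta-\alpha$. The signs $\lesssim$ and $\asymp$ denote inequality and equality up to constant factors. Differentiation gives
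$$\partial_\alpha H=-(d^-)^2e^{2\eta(\alpha)},\qquad \partial_\beta H=(d^+)^2e^{2\eta(\beta)},$$
$$\Lambda:=-\partial_\alpha\partial_\beta H=\frac{2d^-d^+}{m}e^{2\eta(\alpha)+2\eta(\beta)}>0 .$$
Let $\lambda$ be the measure $\Lambda\,d\alpha\,d\beta$ on the set of cells.

Let $\omega\le1$ be the oscillation of $\eta$ on $I$. Write $\langle q\rangle=\int_0^1q(y)\eta(\alpha+\ell y)dy$ and $V=\frac12(\eta(\alpha)+\eta(\beta))-\langle1\rangle$. Expanding $e^{-\eta}$ and $e^{2\eta}$ to first order in the definitions yields
$$\ln\frac{2d^-}{\ell}=-\langle4-6y\rangle+O(\omega^2),\qquad \ln\frac{2d^+}{\ell}=-\langle6y-2\rangle+O(\omega^2), \tag{3}$$
$$H/\ell^3=\tfrac1{12}+\langle3y^2-3y+\tfrac12\rangle+O(\omega^2), \tag{4}$$
$$2\Lambda/\ell=1+4V+O(\omega^2),\qquad \sigma/m=-6V+O(\omega^2). \tag{5}$$

## 3. Sufficiency of the Condition

Under (2) the row sums $\sigma_j$ may have either sign, but they cancel. The factor $(1+|h\xi|)^{1/4}$ below is included for use in Section 4.

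**Lemma 1.** *There is an absolute $c>0$ with the following property. Let a chain of $N$ cells have total length $R$, and put $h=R/N$. Suppose that $\eta$ agrees on the chain with a function $f$ satisfying*
$$|\hat f(\xi)|\le M(1+\xi^2)^{-1}(1+|h\xi|)^{1/4}, \tag{6}$$
*where $M\ge1$ and $RM^2\le c$. Then $|\sum\sigma_jv_j^2|\le\frac12\sum b_j(v_{j+1}-v_j)^2$ for all $v$.*

**Proof.** We have $\|f'\|_2\lesssim M$, so $\eta$ varies little on the chain. For a fixed polynomial $B$ of mean zero on $[0,1]$, put $B[I]=\int_IB(y)\eta'd\theta$, where $\theta=\alpha+\ell y$. By (3), the chain equations read
$$\ln\ell_{j+1}-\ln\ell_j=B_1[I_{j+1}]+B_2[I_j]+O(\omega_j^2+\omega_{j+1}^2), \tag{7}$$
with $B_1=1-4y+3y^2$ and $B_2=3y^2-2y$. Also $V=B_0[I]$ with $B_0=y-\frac12$. Now
$$|B[I]|\lesssim\int|\hat f|\min(1,\ell^2\xi^2)d\xi\lesssim M(\ell+h),\qquad \sum\omega_j^2\lesssim M^2\max\ell_j .$$
Summing (7) shows that $h/2\le\ell_j\le2h$. Hence $N\sum\omega_j^2\lesssim RM^2$.

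Put $\psi_j=\ell_j/h-1$ and $D^2=N\sum\psi_j^2$. For a sequence with $g_0=g_{N+1}=0$, put $\|g\|_*^2=N\sum(g_{j+1}-g_j)^2$, so that $\max|g_j|\le\|g\|_*$. We claim that
$$N\Big|\sum g_jB[I_j]\Big|\lesssim M\sqrt R\,(1+D)\|g\|_* . \tag{8}$$

Take $\|g\|_*=1$. Let $g(\theta)$ be continuous, linear on each cell, zero off the chain, and equal to $g_j$ at the $j$th interior endpoint. Let $\iota(\theta)=j-1+y$ on $I_j$. Let $P$ be the periodic primitive of $B$ with mean zero; its Fourier coefficients are $P_k=O(k^{-2})$. Set $F=h\,g\,P(\iota)$.

The function equal to $g_jB(y)$ on $I_j$ differs from $F'$ by $O(\sqrt R(1+D)/N)$ in $L^2$. It therefore remains to estimate $\int f'F'$. Write
$$F=h\sum_{k\ne0}P_kF_ke^{2\pi ik\theta/h},\qquad F_k=g\,e^{2\pi ik(\iota-\theta/h)} .$$
With $\kappa=|k|(1+D)/R\le2|k|/h$, we have $\|F_k\|_2+\kappa^{-1}\|F_k'\|_2\lesssim\sqrt R$. The Schwarz inequality, used as in Carlson's inequality, gives
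$$\int(1+|h\xi|)^{1/4}|\hat F_k(\xi-2\pi k/h)|\,d\xi\lesssim|k|^{1/4}\sqrt{\kappa R}=|k|^{3/4}(1+D)^{1/2}.$$
Summing over $k$ gives $|\int f'F'|\lesssim Mh(1+D)^{1/2}$. This proves (8).

Multiply (7) by $\phi_j=\psi_1+\dots+\psi_j$ and sum by parts, noting that $\phi_N=0$ and $\|\phi\|_*=D$. By (8),
$$D^2\lesssim M\sqrt R(1+D)D+RM^2D .$$
Thus $D\lesssim1$ when $c$ is small.

Finally, all $m_j$ and $b_j$ are comparable with $m_1$, and $m_{j+1}/m_j=1+O(\omega_j+\omega_{j+1})$. The sequence $g_j=m_jv_j^2$ therefore has $\|g\|_*\lesssim m_1\|v\|_*^2$. By (5) and (8),
$$\Big|\sum\sigma_jv_j^2\Big|\lesssim M\sqrt R\;m_1\|v\|_*^2/N,$$
which proves the lemma. ∎

Lemma 1 and (1) show that (c) implies (b).

To deduce (a) from (b), fix $e_0$ in the neighborhood and regard $e_2,e_3,\dots$ as functions of $e_1$. They are $C^1$ on the open set of values $e_1$ for which $N$ cells fit in the neighborhood. The derivatives $v_j$ of the centroids satisfy $v_1>0$ and
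$$Gv=(0,\dots,0,2b_N\,de_N/de_1)^T .$$
A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Hence $de_N/de_1>0$, and likewise for each earlier endpoint.

When $e_1$ decreases to any limit above $e_0$, all the endpoints thus decrease to those of another chain in the neighborhood. The admissible values of $e_1$ consequently form one interval, on which $e_N$ is strictly increasing. This proves (a).

## 4. Consequences of Uniqueness

Assume (a). Since (2) is a local property, it suffices to prove it near a given point. Choose $J$ about that point so short that $\eta$ varies little on it. Adjacent cells of a chain then have comparable lengths. Every chain in $J$ is the unique minimizer of $\sum H$ for its ends and its number of cells.

**Ordering of chains.** Let $y,z$ be the endpoint sequences of two chains, with $y_0\le z_0$ and $y_n\le z_n$. Since $\Lambda>0$, replacing them by $\min(y,z)$ and $\max(y,z)$ does not increase the total error. Hence $y\le z$. Equality at an interior index forces equality at both neighbors, by the monotonicity of $d^\pm$, and then the chains coincide. It follows that
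$$(y_0,y_1)\subsetneq(z_0,z_1)\quad\Longrightarrow\quad y_j<z_j\ \ (j\ge2),\qquad y_j>z_j\ \ (j\le-1). \tag{9}$$
In this situation no cell of $y$ properly contains a cell of $z$. Indeed, suppose $(z_i,z_{i+1})\subsetneq(y_j,y_{j+1})$ with, say, $j\ge1$. Then $1\le i<j$, and (9) applied to this pair gives $z_0>y_{j-i}>y_0$, which is false.

Fix $[a,b]\subset J$ with the given point in its interior. The optimum quantizers of a slightly larger interval supply reference chains of arbitrarily small mesh. A sufficiently short cell, or its successor, lies properly inside a reference cell. Its chain can therefore be continued across $[a,b]$, with no cell longer than twice the reference mesh.

This fact leads to a first gain of smoothness, proved in Appendix 1. Let $\omega_h(\theta)$ be the oscillation of $\eta$ on $[\theta-4h,\theta+4h]$.

**Lemma 2.** *Under (a), on compact subintervals of $(a,b)$ one has $\max\omega_h=O(h^{2/5})$ and $\|\omega_h\|_2^2=O(h^{2-\epsilon})$ for every $\epsilon>0$.*

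**Invariant curves.** For a short cell $I$ in $(a,b)$, let $\nu(I)$ be the number of cells of its chain between $a$ and $b$. The two end cells are counted by the fractions of their lengths lying in $[a,b]$. This function is continuous, constant along chains, and tends to infinity as $I$ shrinks. By (9), it is strictly decreasing under inclusion.

Over a fixed compact subinterval of $(a,b)$, each high level set of $\nu$ is therefore the graph $\beta=T\alpha$ of a continuous, strictly increasing function. The points $\alpha,T\alpha,T^2\alpha,\dots$ form a chain. Define $S$ by
$$S'(\theta)=-\partial_\alpha H(\theta,T\theta)=\partial_\beta H(T^{-1}\theta,\theta).$$
The function $\Phi(\alpha,\beta)=H(\alpha,\beta)+t-S(\beta)+S(\alpha)$ has zero gradient on the graph, which is rectifiable. Choose the constant $t$ so that $\Phi$ vanishes there. Then
$$\Phi(\alpha,\beta)=\int_\beta^{T\alpha}\!\int_{T^{-1}\beta'}^{\alpha}\Lambda(\alpha',\beta')\,d\alpha'd\beta' . \tag{10}$$
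In particular, $t=\Phi(\alpha,\alpha)$ is the measure of the cells that contain any given point and lie below the graph.

Label the curves by $h$, where $t=h^3/6$. Every small $h$ occurs, and $T_h$ increases continuously and strictly with $h$. Write
$$T_h\alpha-\alpha=\ell_h(\alpha)=h\,(1+\psi_h(\alpha)).$$
For a uniform density, $\psi_h=0$.

On a smaller compact interval $J_0$ about the given point,
$$|\psi_h|+|T_h'-1|\lesssim h^{1/5}. \tag{11}$$
To see this, note first that $\ell_h\lesssim h$, by (10). Let $X_j>0$ be the difference in amplitude between the $j$th endpoints of two neighboring chains on the curve. It is defined for $|j|\le c/h$. A centroid has derivative $\frac12+O(h^{2/5})$ with respect to the amplitude of either end of its cell. Hence
$$X_{j-1}+X_{j+1}\le(2+Ch^{2/5})X_j .$$
If $X_{j+1}/X_j=1-z_j$ with $z_j>0$, then $z_{j+1}\ge z_j+z_j^2-Ch^{2/5}$. A value of $z_0$ much larger than $h^{1/5}$ would reach 1 in $O(1/z_0)$ steps, which is impossible. The same holds in the reverse direction. This bounds the difference quotients of $T_h$, and then (10) gives $t=\frac16\ell_h^3(1+O(h^{1/5}))$. Thus (11) holds.

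**Resonance.** Let $A_hF(\alpha)=\int_0^1F(\alpha+hy)dy$, and let $K_h$ be the same average with weight $3y^2-3y+\frac12$. Put
$$L_hF(\alpha)=\int_0^1(4-6y)F(\alpha+hy)dy-F(\alpha).$$
Both $K_h$ and $L_h$ annihilate affine functions. Set $u_h(\alpha)=h^{-3}\Phi_h(\alpha,\alpha+h)$ and $s_h=h^{-2}S_h'-\frac14$. From (10), (4) and (3), respectively,
$$u_h\asymp\psi_h^2,\qquad u_h+A_hs_h=K_h\eta+O(\omega_h^2),\qquad 2s_h=\psi_h-L_h\eta+O(\psi_h^2+\omega_h^2). \tag{12}$$

Let $J'\subset J''\subset J_0$ be intervals, with $J''$ containing the $\zeta$-neighborhood of $J'$, where $\zeta\le1$. Let $\chi$ be a smooth cutoff equal to 1 on $J'$ and supported within $\zeta/2$ of it. Unmarked norms of $\psi_h$ and $\omega_h$ are in $L^2(J'')$. *Implied constants may now contain a fixed power of $1/\zeta$*, and we take $h\le c\zeta$.

Multiply the middle relation in (12) by $\chi$. Moving $\chi$ inside $K_h$ costs $O(h\omega_h+h^2)$, and moving it inside $A_h$ costs $O(hA_h|s_h|)$. At $\xi=\pm2\pi/h$ the multiplier of $A_h$ vanishes, while that of $K_h$ is $3/(2\pi^2)$. Therefore
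$$|\widehat{\chi\eta}(\pm2\pi/h)|\lesssim h^2+\|\psi_h\|^2+\|\omega_h\|^2 . \tag{13}$$
It suffices to show that both norms are $O(h)$.

The same calculation gives
$$A_h(\chi\psi_h)=\chi\,(2K_h+A_hL_h)\eta+R_h, \tag{14}$$
$$\|R_h\|_1\lesssim h^2+\|\psi_h\|^2+\|\omega_h\|^2,\qquad \|R_h\|_2\lesssim h^{1/5}\big(h+\|\psi_h\|+\|\omega_h\|\big).$$

The central estimate is the following. It is proved in Appendix 2 by counting nested pairs of cells.

**Lemma 3.** *In the setting above, let $1\le Y\le M$ and $M^{1/3}h\le\gamma_0\le c$. Suppose that $\|\omega_{2h}\|^2\le Yh^2$, and that $\|\psi_k\|^2\le Mh^2$ for $h/2\le k\le2h$. Suppose also that*
$$\int_{|\xi|\le1/(h_2-h_1)}\ \min_{i=1,2}|\widehat{\chi\psi_{h_i}}(\xi)|^2d\xi\le Wh^2 \tag{15}$$
*whenever $h_1,h_2\in[h/2,2h]$ and $h_2^3-h_1^3=12\gamma_0h^3$. Then*
$$h^{-2}\|\chi\psi_h\|_2^2\lesssim M^{2/3}+\sqrt M\ln(\gamma_0/h)+M\gamma_0+Y+W .$$

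To verify (15), let $a_i(\xi)$ be the modulus of the multiplier of $A_{h_i}$. Since $|\sin(x-y)|\le|\sin x|+|\sin y|$, we have
$$\max(a_1,a_2)\gtrsim\gamma_0\qquad\text{for }|\xi|\le1/(h_2-h_1). \tag{16}$$

**First application.** Fix $0<\epsilon<1/10$, and suppose that $\|\psi_h\|^2=O(h^{2-q})$ with $4\epsilon\le q\le2$. This holds initially for $q=2$. Take $M\asymp h^{-q}$, $Y\asymp h^{-\epsilon}$ and $\gamma_0=h^\epsilon$.

The first term on the right of (14) has $L^2$ norm $O(\|\omega_h\|)$. By (16), we may take $W\asymp\gamma_0^{-2}(Y+h^{2/5}M)$. Lemma 3 then replaces $q$ by $q-\epsilon$ on $J'$.

After finitely many steps, $\|\psi_h\|^2=O(h^{2-4\epsilon})$ on any compact interval interior to $J_0$. By (13), $\widehat{\chi\eta}=O(|\xi|^{-2+4\epsilon})$. Thus $\eta'$ is locally square integrable, and $\|\omega_h\|=O(h)$. Shrink $J_0$ so that these estimates hold on it for every $\epsilon$. From now on $Y=O(1)$.

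**Second application.** For $0<\epsilon\le1/25$, define the finite numbers
$$\mu_\epsilon(J')=1+\sup_hh^{\epsilon-2}\|\psi_h\|^2_{L^2(J')} .$$
We claim that, with $C$ independent of $\epsilon$,
$$\mu_\epsilon(J')\le C\zeta^{-C}\mu_\epsilon(J'')^{2/3}. \tag{17}$$
Labels $h\ge c\zeta$ cause no difficulty. For smaller $h$, put
$$M=C\min\big(\mu_\epsilon(J'')h^{-\epsilon},\ \mu_{1/25}(J_0)h^{-1/25}\big),\qquad\gamma_0=M^6h .$$
Apply (13) at all labels. It shows that $\chi\eta$ satisfies (6), up to an implied constant. So does $\chi_1\eta$, for a slightly larger cutoff $\chi_1$ equal to 1 near the support of $\chi$.

Let $k\in[h/2,2h]$. The multiplier of $2K_k+A_kL_k$ is $O(\min(1,h^2\xi^2))$. Moving $\chi$ inside this operator in (14) therefore gives
$$\sup_\xi|\widehat{A_k(\chi\psi_k)}|\lesssim Mh^2. \tag{18}$$
We also need
$$\|(\chi\psi_k)'\|_2\lesssim M^2. \tag{19}$$

To prove (19), write $T=T_k$. Lemma 1 applies near the support of $\chi$ to chains of $T$ having length $R\asymp M^{-2}$ and $N\asymp R/h$ cells. If $N$ is bounded, (19) already follows from (11). Otherwise, for almost every starting point $\alpha$, the derivatives $v_j>0$ of the centroids with respect to $\alpha$ satisfy
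$$b_j(v_{j+1}-v_j)-b_{j-1}(v_j-v_{j-1})=\sigma_jv_j .$$
For $g$ vanishing near the ends, summation by parts gives
$$Q(g)=\sum b_jv_jv_{j+1}\Big(\frac{g_{j+1}}{v_{j+1}}-\frac{g_j}{v_j}\Big)^2 .$$
Take a trapezoidal $g$ equal to 1 on the middle half of the chain. By Lemma 1, $\sum(v_{j+1}/v_j-1)^2\lesssim1/N$ over that half. Moreover
$$T'(T^{j-1}\alpha)=e^{O(\omega_j)}\frac{v_j+v_{j+1}}{v_{j-1}+v_j},\qquad\sum\omega_j^2\lesssim1/N .$$
Hence $\sum(T'(T^j\alpha)-1)^2\lesssim1/N$ there, and the derivatives of the iterates are comparable along that half. Integrating over one cell gives $\int(T'-1)^2\lesssim h/N$ on an interval of length $\asymp R$. Adding $O(1/R)$ such intervals gives $\|T'-1\|_2\lesssim h/R$ on the support of $\chi$, which proves (19).

By (19), the frequencies $|\xi|>M^2/h$ contribute $O(h^2)$ to (15). Near the $j$th zero of $a_1$, the integral of $\max(a_1,\gamma_0)^{-2}$ is $O(j/(h\gamma_0))$. By (16) and (18), the other frequencies thus contribute
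$$O\big(M^2h^4\cdot M^4/(h\gamma_0)\big)=O(h^2).$$
So $W\lesssim1$. Also $M\gamma_0\lesssim1$, and Lemma 3 gives (17).

Iterate (17) along increasing intervals in $J_0$ whose gaps are proportional to $2^{-n}$. Since $\mu_\epsilon(J_0)$ is finite and $\sum n(2/3)^n$ converges, $\mu_\epsilon(J')$ is bounded independently of $\epsilon$. Letting $\epsilon\to0$ gives $\|\psi_h\|_{L^2(J')}=O(h)$. Now (13) gives (2), and the Theorem is proved. ∎

## 5. Examples

Any continuous $\eta$ on a compact interval defines a density through $dx=e^{-\eta}d\theta$ and $p=e^{3\eta}$. Normalization does not affect the chains.

**Forced smoothness.** Condition (2) puts $\eta$ locally in the Sobolev space $H^s$ for every $s<3/2$. By Fourier inversion, its first differences are $O(h\ln(1/h))$ and its second differences are $O(h)$. A positive continuous density satisfying (a) is therefore locally absolutely continuous, with modulus of continuity $O(h\ln(1/h))$. The density proportional to one plus the Cantor function, for instance, fails (a) although it is monotone.

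**The Laplacian density.** Here $\eta$ is smooth except for one corner. If $\chi=1$ at the corner, $\xi^2|\widehat{\chi\eta}(\xi)|$ tends to a positive limit. Thus a log-concave density already attains the rate in (2), and the Sobolev exponent $3/2$ cannot be reached.

**A rough density with unique quantizers.** Let $q_n$ be dense in $[0,1]$, and take
$$\eta(\theta)=\sum_{n\ge1}2^{-n}(\theta-q_n)\ln|\theta-q_n| .$$
The second derivative of $\theta\ln|\theta|$ is the principal value of $1/\theta$, whose transform is bounded. Hence (2) holds. Restricted to a short interval in $[0,1]$, this density has a unique stationary quantizer for every $N$. Its derivative is unbounded on every subinterval, so it is log-concave on none.

**A smoother density without uniqueness.** Let $\eta_0$ belong to a Gaussian density on a bounded interval. For $\epsilon>0$ and $0\le c_n\le n$, take
$$\eta=\eta_0+\epsilon\sum_{n\ge1}c_n4^{-n}\cos2^n\theta .$$
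Then $p'$ is Hölder continuous of every order below one. Since
$$\widehat{\chi\eta}(2^n)=\tfrac12\epsilon c_n4^{-n}\int\chi+O(4^{-n}),$$
condition (2) fails everywhere when $c_n$ is unbounded. Every interval then contains a truncation having two stationary quantizers with the same number of levels, however small $\epsilon$ is. When $c_n$ is bounded, (2) holds.

## 6. Summary

For positive continuous densities and squared error, uniqueness on all short intervals is equivalent to the Fourier condition (2). It is also equivalent to the success of Fleischer's matrix test on all short intervals. Any sufficient condition for uniqueness at all $N$ that passes to truncations must imply (2), and on short intervals nothing more is required.

The result is local. It does not say that (2) gives uniqueness on the whole support, or that uniqueness for one untruncated density implies (2).

## Appendix 1. A First Gain of Smoothness

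This appendix proves Lemma 2. *Here cells $(\alpha,\beta)$ are written in the original amplitude $x$.* Let a cell have midpoint $x$, length $L$, mean density $\bar p=m/L$ and skewness $\vartheta=(d^--d^+)/L$. Let $\tau$ send it to the next cell of its chain.

The measure
$$d\lambda=2d^-d^+p(\alpha)p(\beta)m^{-1}d\alpha\,d\beta$$
equals both $p(\alpha)d\alpha\,d[(d^-)^2]$ and $p(\beta)d\beta\,d[(d^+)^2]$. It is therefore invariant under $\tau$.

Let $v$ be a function on cells, supported where $h/4\le L\le4h$ and $x$ lies in a fixed compact part of $(a,b)$. For small $h$, each such cell lies on a minimizing chain across $[a,b]$, along which $Q(v)\ge0$. Integrating over the cell of the chain that contains $a$ gives
$$\mathcal Q(v):=h^{-3}\int\big[d^+p(\beta)(v\circ\tau-v)^2+\sigma v^2\big]d\lambda\ge0 .$$
Put $\|F\|^2=h^{-1}\iint F^2dx\,dL$, over $h/8\le L\le8h$. The first part of $\mathcal Q$ is comparable with $\|v\circ\tau-v\|^2$.

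Let $\chi\ge0$ be a smooth cutoff, and put
$$f=\chi p,\qquad E=h^2+\int\min\big((h\xi)^2,(h\xi)^{-2}\big)|\hat f|^2d\xi .$$
Since $\vartheta=(2/\bar p)\int_{-1/2}^{1/2}y\,p(x+Ly)dy$, Plancherel's theorem gives $\|\chi\vartheta\|^2\lesssim E$.

**First test function.** Take $v=\chi(x)U(L/h)$, where $U\ge0$ is smooth, supported in $[1/4,4]$ and equal to 1 on $[1/2,3]$. Adjacent lengths have ratio $1+O(|\vartheta|+|\vartheta\circ\tau|)$, so $\|v\circ\tau-v\|^2\lesssim E$.

We have $\partial_\beta d^-=d^+p(\beta)/m$ and $\partial_\alpha d^+=-d^-p(\alpha)/m$. Integration by parts gives
$$\tfrac14\!\int\!\sigma v^2d\lambda=\iint\Big[d^-d^+p(\alpha)p(\beta)v^2+\tfrac13p(\alpha)^2(d^-)^3\partial_\beta(v^2)-\tfrac13p(\beta)^2(d^+)^3\partial_\alpha(v^2)\Big]d\alpha\,d\beta .$$
Insert $d^\mp=\frac L2(1\pm\vartheta)$, and write $\Delta p=p(\beta)-p(\alpha)$. The terms free of $\vartheta$ integrate to $-\frac18\iint L^2v^2(\Delta p)^2$. The terms linear in $\vartheta$ are
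$$\tfrac18L^3\vartheta\big[(p(\alpha)^2-p(\beta)^2)\partial_\beta(v^2)+p(\beta)^2\partial_x(v^2)\big].$$
The rest are $O(h^2\vartheta^2(\chi^2+h^2))$. Consequently
$$0\le\mathcal Q(v)\le-c\|v\Delta p\|^2+CE .$$
By Plancherel's theorem,
$$\mathcal Q(v)\lesssim E,\qquad\int\min(1,h^2\xi^2)|\hat f|^2d\xi\lesssim E. \tag{A1}$$

**Second test function.** Fix a small $\gamma>0$. Let $0\le\varphi\le1$ be smooth, supported in $[-1,1]$, and equal to 1 on $[-\frac12,\frac12]$. Let $Z(\cdot,L)$ have transform $\varphi((L|\xi|-2\pi)/\gamma)\hat f(\xi)$. Put $z=\chi_1UZ/\bar p$, where the cutoff $\chi_1$ is 1 near the support of $\chi$. Below, $o(\cdot)$ refers to $h\to0$ with $\gamma$ fixed.

Plancherel's theorem gives
$$\|Z\|^2\lesssim\gamma E,\qquad\|Z(x+L,L)-Z(x,L)\|^2\lesssim\gamma^3E .$$
All derivatives of $Z$ in the variables $x/h$ and $L/h$ have norm $O_\gamma(\sqrt E)$. By Sobolev's inequality, so does the local supremum of its gradient in these variables. Continuity of $p$ gives $\tau(x,L)=(x+L,L)+o(h)$ and $\sigma=o(h)$. Hence
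$$\|z\circ\tau-z\|^2+\mathcal Q(z)\lesssim\gamma^3E+o(E).$$
Apply the Schwarz inequality to $\mathcal Q$ and to its first part. This yields
$$\Big|h^{-3}\int\sigma vz\,d\lambda\Big|\lesssim\gamma^{3/2}E+o(E). \tag{A2}$$

On the other hand, with $\mathcal Vp=\bar p-\frac12(p(\alpha)+p(\beta))$,
$$\bar p^{-1}\sigma\,d\lambda=L^2\big[(1+o(1))\mathcal Vp+o(1)\vartheta\big]dx\,dL .$$
Here $\chi\mathcal Vp=\mathcal Vf+o(h)$, and $\|\mathcal Vf\|^2\lesssim E$ by (A1). The multiplier of $\mathcal V$ is real and equals 1 at $L|\xi|=2\pi$. The left side of (A2) is therefore at least
$$c\gamma\int_{\pi\le h|\xi|\le2\pi}|\hat f|^2d\xi-o(E).$$

Let $D_j$ denote the last integral for $h=2^{-j}$. Since $\gamma$ was arbitrary,
$$D_j=o\Big(4^{-j}+\sum_{i\ge0}4^{-|i-j|}D_i\Big).$$
For $0<s<1$, the finite numbers $X_n=\sup_j4^{s\min(j,n)}D_j$ thus satisfy $X_n\le C_s+\frac12X_n$. They are bounded in $n$, so $f\in H^s$ for every $s<1$.

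For $s>\frac12$, the squared oscillation of $f$ on an interval of length $\asymp h$ is at most $Ch^{2s-1}$ times its squared $H^s$ seminorm on that interval. This gives $\max\omega_h\lesssim h^{s-1/2}$ and, on integration, $\|\omega_h\|_2^2\lesssim h^{2s}$. ∎

## Appendix 2. Counting Nested Cells

This appendix proves Lemma 3. Put $\rho=\chi^2$ and $\omega=\omega_{2h}$. For a label $k\in[h/2,2h]$ and $t=k^3/6$, define
$$a(t)=\int\rho S_k',\qquad w(t)=\frac{k^2}4\int\rho-a(t)=-k^2\int\rho s_k .$$
Integrate (12) against $\rho$. The terms $K_k\eta$ and $L_k\eta$ contribute $O(h^2)$, and removing $A_k$ costs $O(\sqrt Mh^2)$. Thus
$$w=k^2\int\rho u_k+O\big((\sqrt M+Y)h^4\big),\qquad\Big|\int\rho\psi_k\Big|\lesssim Mh^2. \tag{B1}$$

Take labels $h_1<h_2$ with $t_2-t_1=2\gamma h^3$ and $\gamma\le c$. Put $\delta=h_2-h_1\asymp\gamma h$. Subscripts 1 and 2 refer to these labels. Let
$$F_i=\frac{h_i}h\chi\psi_i,\qquad \Gamma=\frac2\delta\int_0^{\delta/2}\|F_2(\cdot-x)-F_1\|_2^2\,dx .$$
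The main step is the approximate convexity
$$\frac{w_1+w_2}2-\frac1{t_2-t_1}\int_{t_1}^{t_2}w\,dt\ \ge\ ch^2\Gamma-O\big(h^4(\sqrt M+M\gamma+Mh/\gamma)\big). \tag{B2}$$

**An identity.** Let $\mathcal B$ be the band of cells between the two curves, and let $t(I)$ be the value of $t$ on the curve through $I$. The cells with left end in $d\alpha$ and values between $t$ and $t'$ have measure $(S'_{t'}-S'_t)d\alpha$. For $I\in\mathcal B$, subtracting $\Phi_{t(I)}(I)=0$ from $\Phi_2(I)$ gives
$$\Phi_2(I)=t_2-t(I)-\lambda\{I'\in\mathcal B:\alpha'\in I,\ t(I')>t(I)\}.$$
Multiply by $\rho(\alpha)$ and integrate. For fixed $I'$, the cells of $\mathcal B$ that contain $\alpha'$ and have smaller value have measure $t(I')-t_1$. Hence
$$\mathcal N-\mathcal E=\int_{t_1}^{t_2}(t_1+t_2-2t)\,da(t),$$
where
$$\mathcal N=\int_{\mathcal B}\rho(\alpha)\Phi_2\,d\lambda,\qquad \mathcal E=\iint_{I,I'\in\mathcal B,\ \alpha'\in I,\ t(I)<t(I')}\big(\rho(\alpha')-\rho(\alpha)\big)d\lambda\,d\lambda .$$
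The same identity holds for the uniform density, with values $\mathcal N_0$ and $\mathcal E_0$. Subtract it and integrate by parts. The left side of (B2) then equals
$$\frac{(\mathcal N-\mathcal N_0)-(\mathcal E-\mathcal E_0)}{4\gamma h^3}. \tag{B3}$$
Put $q=h(|\psi_1|+|\psi_2|)$, so that $\|q\|^2\lesssim Mh^4$.

**The term $\mathcal N$.** By (10), $\mathcal N$ integrates $\rho(\alpha)\Lambda(I)\Lambda(I')$ over nested cells $I=(\alpha,\alpha+\ell)$ and $I'=(\alpha-x,\alpha-x+\ell')$, with $x>0$ and
$$\ell_1(\alpha)<\ell<\ell'-x<\ell_2(\alpha-x)-x .$$
For fixed $\alpha,x$ this is a triangle of side $z_+=\max(z,0)$, where
$$z=z_0+\Delta,\qquad z_0=\delta-x,\qquad\Delta=h_2\psi_2(\alpha-x)-h_1\psi_1(\alpha).$$
Let $\Delta_0>-\delta$ be the value of $\Delta$ at $x=0$. By (11), $|\Delta-\Delta_0|\le x/8$. Only $x\le2(\delta+|\Delta_0|)$ contributes to $\mathcal N$ or $\mathcal N_0$.

First replace $\Lambda(I)\Lambda(I')$ by $\ell\ell'/4$. The integral over the triangle is $z_+^2\Pi$, where $\Pi\asymp h^2$ is a homogeneous quadratic polynomial in $\ell_1(\alpha)$, $\ell_2(\alpha-x)$ and $x$. By convexity,
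$$\Xi:=z_+^2-(z_0)_+^2-2(z_0)_+\Delta\ge0 .$$
The difference between $z_+^2\Pi$ and its uniform value is $\Xi\Pi$ plus two terms supported in $x<\delta$. One is linear in $\psi_1(\alpha)$ and $\psi_2(\alpha-x)$, with coefficients $O(\delta h^3)$ independent of $\alpha$. The other is $O(\delta h(q(\alpha)^2+q(\alpha-x)^2))$. By (B1), both integrate to $O(\gamma^2h^7M)$.

For $x\le\delta/2$ we have $z_0\ge\delta/2$ and $\Delta\ge-2\delta$, so $\Xi\ge\Delta^2/4$. Therefore
$$\mathcal G:=\iint\rho\,\Xi\Pi\,dx\,d\alpha\ \ge\ c\gamma h^5\Gamma-O(\gamma^2h^7M).$$
If $\Delta_0>\delta$, the range $x\le\Delta_0/4$ also shows that $\int\Xi\,dx\ge c\Delta_0^3$.

Now restore the true weights. By (5), the correction is $O(h^2\omega(\alpha))$. We transfer its integral to the domain belonging to the uniform density, in two cases.

- Where $\Delta_0\le\delta$, we have $x\le4\delta$, and the two triangles have symmetric difference $O(\delta(q(\alpha)+q(\alpha-x)))$. The total cost is $O(h^2\delta^2\|\omega\|\|q\|)=O(\gamma^2h^7M)$.
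- Where $\Delta_0>\delta$, both domains have volume $O(\Delta_0^3)$ in $(x,\ell,\ell')$. The cost is at most $\mathcal G/2$, because $\max\omega$ is small.

On the uniform domain, the linear part of the correction annihilates affine functions and commutes with translation. Its relative contribution, integrated against $\rho$, is $O(h^2)$. The quadratic part contributes $O(\|\omega\|^2)$. Together they give $O(h^2\delta^3Mh^2)$. Hence
$$\mathcal N-\mathcal N_0\ge c\gamma h^5\Gamma-O(\gamma^2h^7M). \tag{B4}$$

**The term $\mathcal E$.** Here $0<\alpha'-\alpha<3h$ and $\rho(\alpha')-\rho(\alpha)=O(h)$. Fix $\alpha,\alpha'$, and put $\bar q=q(\alpha)+q(\alpha')$. Membership in $\mathcal B$ confines $(\ell,\ell')$ to a rectangle whose symmetric difference with $[h_1,h_2]^2$ has area $O(\delta\bar q+\bar q^2)$.

Let $k(\ell)$ and $k'(\ell')$ be the labels of the two cells. The conditions $k<k'$ and $\ell<\ell'$ can disagree only if $|\ell-\ell'|\le|k-\ell|+|k'-\ell'|$. This set has area at most
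$$4\int|k-\ell|\,d\ell+4\int|k'-\ell'|\,d\ell' .$$
Computing the area between a monotone graph and the diagonal in two ways gives
$$\int|k-\ell|\,d\ell\le\int_{h_1}^{h_2}k|\psi_k(\alpha)|\,dk+O(\bar q^2).$$
The weights are $O(h^2)$, and differ from the uniform ones by $O(h^2\omega)$. Integration in $\alpha,\alpha'$ yields
$$|\mathcal E-\mathcal E_0|\lesssim h^4\big(\delta\sqrt Mh^2+Mh^4\big).$$
With (B3) and (B4), this proves (B2).

**The average at scale $\gamma_0$.** Consider the average of $|\hat F_2e^{-i\xi x}-\hat F_1|^2$ over $0\le x\le\delta/2$. It is always at least $(|\hat F_1|-|\hat F_2|)^2$. For $|\xi|\delta\ge1$ it is at least $c(|\hat F_1|^2+|\hat F_2|^2)$. When $\gamma=\gamma_0$, (15) therefore gives
$$\|F_1\|_2^2+\|F_2\|_2^2\le C(\Gamma+Wh^2).$$

By (B1), we may add to $w$ a constant of size $O((\sqrt M+Y)h^4)$ so that $w\ge ch^2\|\chi\psi_k\|_2^2$. This does not affect (B2). Let $\bar w(t,r)$ be the mean of $w$ over $[t-r,t+r]$, and put $t_0=h^3/6$ and $r_0=\gamma_0h^3$. For $|t-t_0|\le t_0/2$, (B1) and (B2) now give
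$$\bar w(t,r_0)\le(1-c)\frac{w(t-r_0)+w(t+r_0)}2+O(Eh^4),\qquad E=M^{2/3}+M\gamma_0+Y+W .$$
Multiply by $e^{-\kappa|t-t_0|/r_0}$, where $\kappa>0$ satisfies $(1-c)e^{2\kappa}<1$, and integrate over this range. The first term on the right is absorbed on the left. The end terms are $O(r_0Mh^4e^{-c/\gamma_0})=O(r_0Eh^4)$. It follows that $\bar w(t_0,r_0)\lesssim Eh^4$.

**Descent to one curve.** For $r=\gamma h^3$, the left side of (B2) on $[t_0-r,t_0+r]$ equals $r\,\partial_r\bar w(t_0,r)$. Discard $\Gamma$, and integrate with respect to $d\gamma/\gamma$ from $\gamma_1=M^{1/3}h$ to $\gamma_0$. This gives
$$\bar w(t_0,\gamma_1h^3)\lesssim E'h^4,\qquad E'=E+\sqrt M\ln(\gamma_0/h).$$
There are consequently labels $h_-<h<h_+$, within $O(\gamma_1h)$ of $h$, for which $\|\chi\psi_{h_\pm}\|_2^2\lesssim E'h^2$. Since $T_{h_-}\le T_h\le T_{h_+}$,
$$|\psi_h|\lesssim|\psi_{h_-}|+|\psi_{h_+}|+\gamma_1 .$$
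As $\gamma_1^2=M^{2/3}h^2$, Lemma 3 follows. ∎
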